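\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ptr}{p_{\mathrm{tr}}}
\newcommand{\pte}{p_{\mathrm{te}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Covariate Shift is Equivalent to\\ Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

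\begin{document}
\maketitle

\begin{abstract}
A good estimate of the density ratio is known to be sufficient for correcting covariate shift. We prove that it is also necessary when the labeling function is unrestricted. Consider an arbitrary family of pairs $(\ptr,\pte)$ of training and test distributions. Suppose that some algorithm estimates $\E_{\pte}f$ to within $\eps$, for every bounded $f$, from $n$ labeled training samples and $m$ unlabeled test samples. Then the density ratio can be learned to $L_1$ error $O(\eps)$ from $O(n^2)$ unlabeled training samples and $O(nm)$ test samples, and both bounds are optimal. Importance weighting with the learned ratio reaches error $O(\eps)$ with $n$ labels, so it is label-optimal on every family, up to a constant factor in the accuracy. We deduce that agnostic learning under covariate shift, proper or improper, is also polynomially equivalent to density ratio estimation. The reduction makes exponentially many calls to the given algorithm, as any black-box reduction must. For statistical query algorithms and bounded ratios we give a polynomial-time reduction.
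\end{abstract}

\section{Introduction}

Models are often trained on data from one distribution and used on data from another. Under \emph{covariate shift}~\cite{Shi00}, the law of the features changes from $\ptr$ to $\pte$, while the law of a label given the features stays fixed. Adil and B{\l}asiok~\cite{AB25} isolated a basic task in this setting, \emph{covariate-shifted mean estimation}. An algorithm sees training points labeled according to an unknown function $f$ with values in $[-1,1]$, together with unlabeled test points, and must estimate $\E_{\pte}f$. Nothing is assumed about $f$. Instead, the pair $(\ptr,\pte)$ is promised to lie in a family $\cC$.

They solve this problem for Gaussians, for exponential families, for log density ratios in a reproducing kernel Hilbert space, and for classes that are learnable in total variation, in each case under a condition on the tails of the ratio. Each of their algorithms estimates $\pte/\ptr$ and then reweights the labels, and they ask what guarantee such an estimate needs to have. Their results give sufficient conditions for particular families and one type of algorithm. Two questions remain.
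\begin{enumerate}
\item For which families $\cC$ can covariate shift be corrected by \emph{any} algorithm?
\item How much can an algorithm gain by not estimating the density ratio?
\end{enumerate}
One might expect the gain to be very large. The target is a single number, whereas the ratio is a whole function. Moreover, an algorithm can use the labels to decide which aspects of the shift it needs to learn.

We answer both questions, with no structural assumption on $\cC$. Covariate shift can be corrected exactly when importance weights can be learned. Up to a constant factor in the accuracy, avoiding the weights saves no labels, and saves at most a quadratic amount of unlabeled data.

\subsection{Related Works}

\paragraph{Estimating the Density Ratio}
There is a large literature on estimating $\pte/\ptr$ and on learning with the resulting weights; see \cite{KHS09,CMM10,SSK12}, and \cite{AB25,LFSG26} for recent guarantees with unbounded ratios. These works show that good weights suffice.

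\paragraph{Avoiding the Density Ratio}
Kernel mean matching~\cite{HSGBS06} and minimax linear estimation~\cite{HW21} use structure in $f$ in place of an accurate ratio. If $f$ is learnable and the ratio is bounded, the ratio need not be estimated at all~\cite{AB25}, so a converse has to concern rich classes of functions. Even for unrestricted $f$, multicalibration gives estimators that never fit a ratio~\cite{KKGKR22}. Higher-order bias corrections can estimate the mean much more accurately than the ratio itself~\cite{RLTV08,SMDW23}. Our theorem bounds what any such method can gain when $f$ is unrestricted.

\paragraph{Necessary Conditions}
Lower bounds are known for particular families, such as arbitrary distributions on a large finite domain~\cite{BLLP10,BU12,ZBHK24}. Robins and Ritov~\cite{RR97} showed that, without smoothness, estimators that ignore known sampling weights cannot be uniformly consistent. Klaassen~\cite{Kla87} showed that the existence of a locally asymptotically linear estimator implies that its influence function can be estimated consistently. Closest in spirit is the work of Hu, Peale and Reingold~\cite{HPR22}. For a known feature distribution, they characterize by a metric entropy the cost of estimating the correlations of $f$ with all members of a class simultaneously. In our setting both distributions are unknown, they may be tied together in any way, and the algorithm estimates only one number. To our knowledge, no converse was known in this generality.

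\paragraph{Subsampling Constraint Satisfaction Problems}
Our main lemma belongs to a line of work showing that a random sample of variables preserves the optimum of a dense constraint satisfaction problem~\cite{GGR98,AFKK03,RV07,BHHS11}. The optimal dependence on the accuracy was recently obtained for Max-Cut and for constraints of fixed arity~\cite{BK26,BW26,He26}. Bernasconi et al.~\cite{BCCFM26} gave the first bound polynomial in the arity. Carenini and Seth~\cite{CS26} applied that bound to constraints defined by a property tester, which resembles our use of an estimator as a constraint. For us the arity is the sample size of the given algorithm, and the optimal reduction needs a bound that is exactly quadratic in it. We prove such a bound directly, using the fact that we are free to add label noise.

\subsection{Our Results}

In our model a label is a random sign with conditional mean $f(x)$. The exact-label model of~\cite{AB25} is equivalent to it whenever $\pte$ has no heavy atoms, and in particular whenever $\pte$ has a density on $\mathbb{R}^d$ (Lemma~\ref{lem:exact}).

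\begin{theorem}[Informal Statement of Theorem~\ref{thm:main}]
Let $\cC$ be any family on which covariate-shifted mean estimation can be solved to accuracy $\eps$ with $n$ labeled training samples and $m$ test samples. Then $O(n^2)$ unlabeled training samples and $O(nm)$ test samples suffice to find a function $\hw\geq 0$ with
\begin{equation}\label{eq:intro}
\|\hw\,\ptr-\pte\|_1=O(\eps)
\qquad\text{and}\qquad
\E_{\ptr}\hw^2=O(\eps^2 n).
\end{equation}
\end{theorem}

Conversely, given~\eqref{eq:intro}, the average of $\hw(x)y$ over $n$ labeled samples has bias and standard deviation $O(\eps)$. So~\eqref{eq:intro} is an answer to the question of~\cite{AB25}: it is sufficient, and it is attainable whenever any method succeeds. In addition, every lower bound for density ratio estimation now gives a lower bound for covariate shift, at the price of a square root.

The proof only needs an algorithm that chooses the better of two constant classifiers. This leads to a characterization of learning under covariate shift.

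\begin{theorem}[Informal Statement of Theorem~\ref{thm:learning}]
Let $\cH$ be a class of finite VC dimension that contains some classifier and its negation. On every family $\cC$, the following tasks have polynomially related sample complexities: mean estimation, agnostic learning of $\cH$ by any learner, and agnostic learning of $\cH$ by importance-weighted empirical risk minimization with learned weights.
\end{theorem}

The quadratic overhead in our first theorem cannot be reduced.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:tight}]
For every small $\eps$ and all $n,m\gtrsim\eps^{-2}$, there is a family with ratios in $[1/2,2]$ on which $n$ labels and $m$ test samples suffice for mean estimation, while learning the ratio to error $O(\eps)$ needs $\Omega(n^2)$ training samples and $\Omega(nm)$ test samples.
\end{theorem}

Our general reduction is not computationally efficient, and no black-box reduction can be (Proposition~\ref{prop:blackbox}). The equivalence does hold in polynomial time for algorithms that use the labels only through averages.

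\begin{theorem}[Informal Statement of Theorem~\ref{thm:sq}]
Suppose that the ratios in $\cC$ are at most $B$, and that a polynomial-time algorithm solves mean estimation to accuracy $\eps$ while accessing the labels through statistical queries. Then the ratio can be learned to $L_2(\ptr)$ error $O(\sqrt{B\eps})$ in polynomial time.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The feature space $U$ is a standard Borel space, and $\cZ=U\times\{\pm1\}$. All functions and algorithms are measurable. The family $\cC$ is any set of pairs $(\ptr,\pte)$ of distributions on $U$; we do not assume $\pte\ll\ptr$. For $f:U\to[-1,1]$, let $\cD_f$ be the law of $(x,y)\in\cZ$ with $x\sim\ptr$ and $\E[y\mid x]=f(x)$. Thus $\cD_0$ has uniformly random labels. For $x\in U$ and $t\in[-1,1]$, let $\delta_{x,t}$ be the law of $(x,y)$, where $y$ is a sign with mean $t$. We write $\delta_z$ for the point mass at $z$, and $d_{TV}(p,q)=\sup_E|p(E)-q(E)|$. For $w:U\to[0,\infty)$,
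\[
\|w\,\ptr-\pte\|_1=\sup_{|f|\leq1}\left|\E_{\ptr}[wf]-\E_{\pte}f\right|.
\]
This equals $\E_{\ptr}|w-\pte/\ptr|$ when the ratio exists. All implicit constants are absolute, and $n,m\geq1$.

\subsection*{Estimators, Testers and Weights}

\begin{definition}
Consider a randomized algorithm that receives $n$ independent samples from $\cD_f$ and $m$ from $\pte$. The following guarantees are required for every pair in $\cC$ and every $f:U\to[-1,1]$.
\begin{itemize}
\item An \emph{$(n,m,\eps)$-estimator} outputs a number within $\eps$ of $\E_{\pte}f$ with probability at least $2/3$.
\item An \emph{$(n,m,\eps)$-tester} outputs a sign. If $|\E_{\pte}f|>\eps$, this sign equals $\sign(\E_{\pte}f)$ with probability at least $2/3$.
\end{itemize}
\end{definition}

The sign of an estimator is a tester. Taking a median of repeated runs reduces the failure probability of either to any constant, at a constant factor in $n$ and $m$.

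\begin{definition}
A function $w:U\to[0,\infty)$ is an \emph{$(\eps,V)$-weight} for $(\ptr,\pte)$ if $\|w\,\ptr-\pte\|_1\leq\eps$ and $\E_{\ptr}w^2\leq V$.
\end{definition}

With such a weight, the average of $w(x)y$ over $\ell$ samples from $\cD_f$ estimates $\E_{\pte}f$ with bias at most $\eps$ and variance at most $V/\ell$.

An estimator also handles exact labels $f(x)$, because they can be randomly rounded to signs. The converse is proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Exact Labels]\label{lem:exact}
Suppose that $\sum_x\pte(\{x\})^2\leq\eps^2$ throughout $\cC$. If an algorithm has the guarantee of an $(n,m,\eps)$-estimator when given exact labels $(x_i,f(x_i))$, then $\cC$ has an $(O(n),O(m),4\eps)$-estimator.
\end{lemma}

\subsection*{Standard Tools}

\begin{fact}[U-statistics, {\cite[Section 5]{Hoe63}}]\label{fact:hoeffding}
Let $Y$ be the average of a $[0,1]$-valued function of $r$ arguments over all ordered $r$-tuples of distinct indices of an i.i.d.\ sample of size $N\geq r$. Then $\E e^{\lambda(Y-\E Y)}\leq\exp\big(\lambda^2/(8\lfloor N/r\rfloor)\big)$ for all real $\lambda$. Consequently, any $L$ such statistics satisfy
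\[
\E\max_{j\leq L}|Y_j-\E Y_j|\leq\sqrt{\frac{\ln(2L)}{2\lfloor N/r\rfloor}}.
\]
\end{fact}

\begin{fact}[Weighted VC Bound, {\cite[Theorems 2.6.4 and 2.14.1]{VW96}}]\label{fact:vc}
Let $\mathcal{A}$ be a class of sets of VC dimension $d\geq1$, satisfying the usual measurability conditions. For a fixed function $w$ and i.i.d.\ $z,z_1,\dots,z_\ell$,
\[
\E\sup_{E\in\mathcal{A}}\Big|\frac1\ell\sum_{i}w(z_i)\one_E(z_i)-\E\, w(z)\one_E(z)\Big|=O\Big(\sqrt{d\,\E w(z)^2/\ell}\Big).
\]
\end{fact}

\begin{fact}[Assouad's Lemma, {\cite[Theorem 2.12]{Tsy09}}]\label{fact:assouad}
Let the law of the data be indexed by $\theta\in\{\pm1\}^D$, and suppose that changing one coordinate moves it by at most $\eta$ in total variation. Then for every estimator there is a $\theta$ at which the expected fraction of wrong coordinates is at least $(1-\eta)/2$.
\end{fact}

\section{Covariate Shift implies Learnable Importance Weights}\label{sec:main}

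This section proves our main result.

\begin{theorem}\label{thm:main}
Suppose that $\cC$ has an $(n,m,\eps)$-tester, and let $\delta\in(0,1/2)$. There is an algorithm that uses the tester as a black box, draws
\[
O\big(n^2\log(1/\delta)\big)\text{ unlabeled samples from }\ptr
\quad\text{and}\quad
O\big(nm\log(1/\delta)\big)\text{ samples from }\pte,
\]
and, for every pair in $\cC$, returns an $(O(\eps),O(\eps^2n))$-weight with probability at least $1-\delta$.
\end{theorem}

We may assume $\eps\leq1/4$, since otherwise $\hw=0$ works. Fix $\gamma=10^{-4}$. After multiplying $n$ and $m$ by a constant, we may assume that the tester fails with probability at most $\gamma$. We write it as $A(S,T)$, where $S\in\cZ^n$, and the batch $T$ consists of the $m$ test samples and the random coins.

Algorithm~\ref{alg:main} takes $N$ unlabeled training points, invents labels for them in all possible ways, and runs the tester on subsamples. For $t\in[-1,1]^N$, let $S_t\in\cZ^k$ be the following random sample: choose distinct indices $i_1,\dots,i_k\in[N]$ uniformly, and give each $x_{i_j}$ an independent label of mean $t_{i_j}$. A tester applied to $S_t$ reads its first $n$ entries. On $\mathbb{R}^N$ we use the normalizations $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and $|u|_1=\frac1N\sum_i|u_i|$.

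\begin{algorithm}[ht]
\caption{Importance weights from a tester}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the tester $A$, and $n,m,\eps$.
\STATE Set $k=n/\gamma$, $N=k^2/\gamma^2$ and $\Gamma=\eps\mathbb{Z}\cap[-\frac13,\frac13]$.
\STATE Let $M=O(n)$ be the least odd integer with $2^{n+1}e^{-M/8}\leq\gamma^2$.
\STATE Draw batches $T_1,\dots,T_M$. Let $\bar A(S)$ be the majority of $A(S,T_1),\dots,A(S,T_M)$.
\STATE Draw $x_1,\dots,x_{N-1}\sim\ptr$.
\STATE {\bfseries Return} the function $\hw$ whose value at $x$ is computed as follows.
\STATE \quad Put $x_N=x$, and compute $\rho(t)=\Pr[\bar A(S_t)=1]$ for every $t\in\Gamma^N$.
\STATE \quad Call $v\in[0,\infty)^N$ \emph{feasible} if $|\langle v,\one\rangle-1|\leq2\eps$, $\langle v,v\rangle\leq k\eps^2/5$, and for all $t\in\Gamma^N$,
\[
\rho(t)\leq\tfrac12\ \Longrightarrow\ \langle v,t\rangle\leq4\eps,
\qquad
\rho(t)\geq\tfrac12\ \Longrightarrow\ \langle v,t\rangle\geq-4\eps.
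\]
\STATE \quad Let $v$ be the feasible vector of least Euclidean norm ($v=0$ if there is none). Set $\hw(x)=v_N$.
\end{algorithmic}
\end{algorithm}

Recovering a vector from approximate answers to all linear queries follows Dinur and Nissim~\cite{DN03}. Extending it to a new point by symmetry is the leave-one-out argument of~\cite{HLW94}. The difficulty is to show that the answers are correct. The tester is guaranteed to work for a function fixed in advance, but we need it to work for labelings chosen after seeing the points. A union bound fails for every $N$: there are exponentially many labelings in $N$, while an average over $n$-point subsamples has deviation probabilities that can be as large as $e^{-O(N/n)}$.

We use three lemmas, proved in Appendix~\ref{app:main}. Fix a pair in $\cC$. The first lemma says that a good weight exists.

\begin{lemma}[Existence of a Weight]\label{lem:exists}
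There is an $(\eps,16\eps^2n)$-weight $w$ with $w\leq16\eps n$.
\end{lemma}

The second says that one collection of test samples serves all functions at once.

\begin{lemma}[Reusing the Test Samples]\label{lem:freeze}
With probability at least $1-\gamma$ over $T_1,\dots,T_M$, every $f$ with $|\E_{\pte}f|>\eps$ satisfies
$\Pr_{S\sim\cD_f^n}[\bar A(S)\neq\sign(\E_{\pte}f)]\leq5\gamma$.
\end{lemma}

The third is the main step. Once $N\gg k^2$, noisy labels chosen with hindsight cannot raise a $k$-point statistic much above what a fixed function achieves. For $K:\cZ^k\to[0,1]$, define
\[
\Delta_K(x_1,\dots,x_N)=\max_{t\in[-1/3,1/3]^N}\E\,K(S_t),
\]
where the expectation is over the subsample and its labels.

\begin{lemma}[Subsampling with Noisy Labels]\label{lem:subsample}
For every $K:\cZ^k\to[0,1]$, every $N\geq k$, and independent $x_1,\dots,x_N\sim\ptr$,
\[
\E\,\Delta_K(x_1,\dots,x_N)\leq\sup_{|f|\leq1/3}\E_{S\sim\cD_f^k}K(S)+\frac{3k}{\sqrt N}.
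\]
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $w$ from Lemma~\ref{lem:exists}, and condition on batches for which the conclusion of Lemma~\ref{lem:freeze} holds. In the analysis, $x_1,\dots,x_N$ are independent draws from $\ptr$, and $\mathbf{w}=(w(x_i))_{i\leq N}$.

\paragraph{Step 1: the tester rarely contradicts the true weights.}
For $S=((u_j,y_j))_{j\leq k}\in\cZ^k$, let
\[
W(S)=\frac1k\sum_{j\leq k}w(u_j)y_j,
\qquad
K(S)=\one\{\bar A(S)\,W(S)<-3\eps\}.
\]
Let $S\sim\cD_f^k$. The mean of $W$ is within $\eps$ of $\E_{\pte}f$, and its variance is at most $16\eps^2n/k=16\gamma\eps^2$. So $|W-\E_{\pte}f|\leq2\eps$ except with probability $16\gamma$. If this holds and $K(S)=1$, then $\bar A(S)\,\E_{\pte}f<-\eps$, an event of probability at most $5\gamma$. Hence $\E K(S)\leq21\gamma$ for every $f$, and Lemma~\ref{lem:subsample} gives $\E\Delta_K\leq24\gamma$.

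Define two permutation-invariant subsets of $U^N$ by
\begin{align*}
G_0:&\quad \Delta_K\leq\tfrac15, &&\langle\mathbf{w},\mathbf{w}\rangle\leq k\eps^2/10, &&|\langle\mathbf{w},\one\rangle-\E_{\ptr}w|\leq\eps/2;\\
G:&\quad \Delta_K\leq\tfrac14, &&\langle\mathbf{w},\mathbf{w}\rangle\leq k\eps^2/5, &&|\langle\mathbf{w},\one\rangle-1|\leq2\eps.
\end{align*}
By the inequalities of Markov and Chebyshev,
\[
\Pr[G_0^c]\leq120\gamma+160\gamma+64n/N<0.03.
\]
Replacing one point changes the three statistics in the definition of $G_0$ by at most
\[
k/N\leq1/20,\qquad (16\eps n)^2/N\leq k\eps^2/10,\qquad 16\eps n/N\leq\eps/2,
\]
respectively. Since $|\E_{\ptr}w-1|\leq\eps$, it follows that
\begin{equation}\label{eq:stable}
(x_1,\dots,x_N)\in G_0\ \Longrightarrow\ (x_1,\dots,x_{N-1},x)\in G\quad\text{for every }x\in U.
\end{equation}

\paragraph{Step 2: on $G$, the vector $\mathbf{w}$ is feasible.}
Fix a sample in $G$ and $t\in\Gamma^N$. The variable $W(S_t)$ has mean $\langle\mathbf{w},t\rangle$. Its summands have second moment $\langle\mathbf{w},\mathbf{w}\rangle$, and their covariances are nonpositive because the indices are drawn without replacement. So its variance is at most $\eps^2/5$. If $\langle\mathbf{w},t\rangle>4\eps$, then
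\[
\Pr[\bar A(S_t)=-1]\leq\E K(S_t)+\Pr[W(S_t)\leq3\eps]\leq\tfrac14+\tfrac15<\tfrac12,
\]
so $\rho(t)>1/2$. In the same way, $\langle\mathbf{w},t\rangle<-4\eps$ implies $\rho(t)<1/2$. The remaining constraints are part of the definition of $G$.

\paragraph{Step 3: any two feasible vectors are close.}
Suppose that $v,v'$ are feasible and $|v-v'|_1>76\eps$. Put
\[
s=\sign(v-v'),\qquad a=\frac{\langle v+v',s\rangle}{\langle v+v',\one\rangle}\in[-1,1],\qquad t=\frac{s-a\one}{6}\in[-\tfrac13,\tfrac13]^N.
\]
Then $\langle v+v',t\rangle=0$. Since $|\langle v-v',\one\rangle|\leq4\eps$,
\[
\langle v,t\rangle=-\langle v',t\rangle=\tfrac12\langle v-v',t\rangle\geq\frac{|v-v'|_1-4\eps}{12}>6\eps.
\]
Round each coordinate of $t$ towards zero to obtain $t'\in\Gamma^N$. This changes each inner product by at most $2\eps$. Now $\langle v,t'\rangle>4\eps$ forces $\rho(t')>1/2$, while $\langle v',t'\rangle<-4\eps$ forces $\rho(t')<1/2$, a contradiction. Together with Step~2, this shows that on $G$ the chosen vector satisfies $|v-\mathbf{w}|_1\leq76\eps$.

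\paragraph{Step 4: from the sample to a function.}
The feasible set is closed and convex, so its least-norm element is unique. Hence permuting the points permutes the coordinates of $v$. Also, $v$ is measurable, since it depends on the points through finitely many values of $\bar A$. By~\eqref{eq:stable} and exchangeability,
\[
\E\Big[\one_{G_0}\,\E_{x\sim\ptr}|\hw(x)-w(x)|\Big]
\leq\E\big[\one_G\,|v_N-w(x_N)|\big]
=\E\big[\one_G\,|v-\mathbf{w}|_1\big]\leq76\eps.
\]
Similarly, $\E\,\E_{\ptr}\hw^2=\E\langle v,v\rangle\leq k\eps^2/5$. Apply Markov's inequality to each bound with failure probability $1/40$. With total probability at least $1-\gamma-0.03-0.05>0.9$,
\begin{equation}\label{eq:goodrun}
\E_{\ptr}|\hw-w|=O(\eps)\qquad\text{and}\qquad\E_{\ptr}\hw^2=O(\eps^2n).
\end{equation}
Since $\|w\,\ptr-\pte\|_1\leq\eps$, this makes $\hw$ a weight of the required quality. The algorithm used $N-1=O(n^2)$ training samples and $Mm=O(nm)$ test samples.

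\paragraph{Step 5: high probability.}
Take the pointwise median $\hw$ of an odd number $R=O(\log(1/\delta))$ of independent outputs $\hw_j$. With probability at least $1-\delta$, the set $J$ of runs satisfying~\eqref{eq:goodrun} has size at least $3R/4$. At every point, at least $R/4$ of the runs in $J$ then lie weakly on each side of the median. Therefore
\[
|\hw-w|\leq\frac4R\sum_{j\in J}|\hw_j-w|,
\qquad
\hw^2\leq\frac4R\sum_{j\in J}\hw_j^2,
\]
and~\eqref{eq:goodrun} holds for $\hw$ with constants larger by a factor of $4$.
\end{proof}

\section{Agnostic Learning under Covariate Shift}\label{sec:learning}

The test error of a classifier $h:U\to\{\pm1\}$ is $\err(h)=(1-\E_{\pte}[hf])/2$. We say that a learner for $\cH$ has \emph{excess error} $\eps$ on $\cC$ if its output $h$ satisfies
\[
\E\,\err(h)\leq\inf_{h'\in\cH}\err(h')+\eps
\]
for every pair in $\cC$ and every $f$. The output need not belong to $\cH$.

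\begin{theorem}\label{thm:learning}
Let $\cH$ have VC dimension $d\geq1$, and let $\eps<1/2$.
\begin{enumerate}
\item[(a)] Suppose that $\cC$ has an $(n,m,\eps)$-tester. Then importance-weighted empirical risk minimization over $\cH$ has excess error $O(\eps)$. It uses $nd$ labeled samples, together with the unlabeled samples of Theorem~\ref{thm:main} for $\delta=\eps$.
\item[(b)] Suppose that $h_0,-h_0\in\cH$ for some $h_0$, and that some learner for $\cH$ has excess error $\eps$ with $n$ labeled samples and $m$ test samples. Then $\cC$ has an $(O(n/\eps^2),O(m/\eps^2),18\eps)$-estimator. Consequently, an $(O(\eps),O(n))$-weight can be learned with probability $0.9$ from $O(n^2/\eps^4)$ training samples and $O(nm/\eps^4)$ test samples.
\end{enumerate}
\end{theorem}

In part~(b), an improper learner might beat both $h_0$ and $-h_0$ without revealing which is better. We therefore apply it repeatedly to residuals, as in algorithms for multiaccuracy~\cite{HKRR18}.

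\begin{proof}
(a) Obtain $\hw$ from Theorem~\ref{thm:main}, and minimize $\sum_i\hw(x_i)\one\{h(x_i)\neq y_i\}$ over $\cH$ on $nd$ fresh labeled samples. If $\hw$ is a good weight, the weighted training error of every $h$ is within $O(\eps)$ of $\err(h)$. By Fact~\ref{fact:vc}, the expected uniform deviation of its empirical version is $O(\sqrt{d\eps^2n/(nd)})=O(\eps)$. The event that $\hw$ is not good contributes at most $\delta=\eps$.

(b) Multiply both the labels and the output of the learner by $h_0$. The resulting procedure returns $h$ with $\E\,\E_{\pte}[hf]\geq|\E_{\pte}f|-2\eps$ for every $f$. Let $R=\lceil\eps^{-2}\rceil$ and $g_1=0$. In round $j$, run the procedure on fresh samples whose labels are random roundings of $(y-g_j(x))/2$. These labels have conditional mean $(f-g_j)/2$. So, given the past, the output $h_j$ satisfies
\[
\E\,\E_{\pte}[h_j(f-g_j)]\geq|\E_{\pte}(f-g_j)|-4\eps.
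\]
Let $g_{j+1}$ be $g_j+\eps h_j$, clipped to $[-1,1]$. Pointwise,
\[
(f-g_{j+1})^2\leq(f-g_j)^2-2\eps h_j(f-g_j)+\eps^2.
\]
Taking expectations and summing over the rounds gives
\[
\frac1R\sum_{j\leq R}\E\,|\E_{\pte}(f-g_j)|\leq4\eps+\frac1{2\eps R}+\frac\eps2\leq5\eps.
\]
Output the mean of $\frac1R\sum_{j\le R}g_j$ over $R$ fresh test points. Its expected absolute error is at most $6\eps$. Markov's inequality gives the estimator, and Theorem~\ref{thm:main} gives the weight.
\end{proof}

\section{Optimality of the Reduction}\label{sec:tight}

Both sample bounds in Theorem~\ref{thm:main} are optimal, even if we allow the accuracy to degrade by an arbitrary constant factor $L$.

\begin{theorem}\label{thm:tight}
There is an absolute constant $C$ such that the following holds. Let $L\geq1$, $\eps\leq1/(200L)$ and $n,m\geq C/\eps^2$. There is a family on $[0,2)$, with all density ratios in $[1/2,2]$, that has an $(n,m,\eps)$-estimator. On this family, any algorithm that returns $\hw$ with $\|\hw\,\ptr-\pte\|_1\leq L\eps$ with probability $2/3$ needs $\Omega(n^2/L^2)$ training samples and $\Omega(nm/L^2)$ test samples.
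\end{theorem}

The family consists of the perturbed uniform distributions used in uniformity testing~\cite{Pan08}. The estimator is a second-order U-statistic in the style of~\cite{RLTV08}.

Algorithm~\ref{alg:main} calls the tester $2^{O(n\log n)}$ times to evaluate $\hw$ at a point, since it suffices to try all labeled $n$-tuples from the sample. Exponentially many calls are unavoidable.

\begin{proposition}\label{prop:blackbox}
Let $\eps\leq1/4$ and $n\geq C/\eps^2$. Consider a procedure that does not know $\cC$, draws a number of samples bounded in terms of $n$ and $\eps$, and has oracle access to an $(n,1,\eps)$-estimator for $\cC$. Suppose that, for every family and every such estimator, it achieves $\|\hw\,\ptr-\pte\|_1\leq0.1$ with probability $0.9$. Then it makes $e^{\Omega(\eps^2n)}$ oracle calls in the worst case, counting those used to evaluate $\hw$ at one point.
\end{proposition}

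Both statements are proved in Appendix~\ref{app:tight}.

\section{An Efficient Reduction for Statistical Query Algorithms}\label{sec:sq}

A \emph{statistical query tester} may use unlabeled samples from both distributions freely, but sees the labels only through $s$ adaptive queries $\phi:U\to[-1,1]$. Each query is answered by an arbitrary number within $\tau$ of $\E_{\ptr}[\phi f]$. Whatever the valid answers are, the tester must output $\sign(\E_{\pte}f)$ with probability at least $2/3$ when $|\E_{\pte}f|>\eps$. General queries of $(x,y)$ reduce to this form, because their label-independent part can be estimated from unlabeled data.

\begin{theorem}\label{thm:sq}
Suppose that $w=\pte/\ptr$ exists and is at most $B$ throughout $\cC$. Suppose that $\cC$ has a statistical query tester with accuracy $\eps$ and tolerance $\tau$, which runs in time $R$ and whose queries can be evaluated in time $R$. Then in time $\mathrm{poly}(R,B,1/\tau,1/\eps)$ one can find $\hw:U\to[0,B]$ such that, with probability at least $0.9$,
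\[
\E_{\ptr}(\hw-w)^2=O(B\eps).
\]
\end{theorem}

The algorithm runs the tester many times, answers every query with zero, and keeps the queries as features. We show that $w$ is close to a linear combination of these features with small coefficients, and we fit such a combination by convex optimization. The zero-answer simulation and the duality step adapt an argument of Daniely and Feldman~\cite{DF19}. The sampling of features follows~\cite{RR08}, and the loss is a clipped version of least-squares importance fitting~\cite{KHS09}. The proof is in Appendix~\ref{app:sq}.

\begin{thebibliography}{99}
\small
\bibitem{AB25} D.~Adil and J.~B{\l}asiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.
\bibitem{AFKK03} N.~Alon, W.~Fernandez de la Vega, R.~Kannan and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{BHHS11} B.~Barak, M.~Hardt, T.~Holenstein and D.~Steurer. Subsampling mathematical relaxations and average-case complexity. \emph{SODA}, 2011.
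\bibitem{BW26} X.~Bei and W.~Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
\bibitem{BLLP10} S.~Ben-David, T.~Lu, T.~Luu and D.~P\'al. Impossibility theorems for domain adaptation. \emph{AISTATS}, 2010.
\bibitem{BU12} S.~Ben-David and R.~Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}, 2012.
\bibitem{BK26} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
\bibitem{BCCFM26} M.~Bernasconi, M.~Castiglioni, A.~Celli, G.~Farina and G.~Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.
\bibitem{CS26} G.~Carenini and C.~Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.
\bibitem{CMM10} C.~Cortes, Y.~Mansour and M.~Mohri. Learning bounds for importance weighting. \emph{NeurIPS}, 2010.
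\bibitem{DF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem{GGR98} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem{HLW94} D.~Haussler, N.~Littlestone and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 1994.
\bibitem{He26} S.~He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
\bibitem{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HW21} D.~Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 2021.
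\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{HPR22} L.~Hu, C.~Peale and O.~Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. \emph{ALT}, 2022.
\bibitem{HSGBS06} J.~Huang, A.~Smola, A.~Gretton, K.~Borgwardt and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. \emph{NeurIPS}, 2006.
\bibitem{KHS09} T.~Kanamori, S.~Hido and M.~Sugiyama. A least-squares approach to direct importance estimation. \emph{J. Mach. Learn. Res.}, 2009.
\bibitem{KKGKR22} M.~Kim, C.~Kern, S.~Goldwasser, F.~Kreuter and O.~Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS}, 2022.
\bibitem{Kla87} C.~Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.}, 1987.
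\bibitem{LFSG26} R.-R.~Liu, J.~Fan, L.~Shi and Z.-C.~Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{RR08} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks. \emph{NeurIPS}, 2008.
\bibitem{RLTV08} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, vol.~2, 2008.
\bibitem{RR97} J.~Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 1997.
\bibitem{RV07} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 2007.
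\bibitem{Shi00} H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 2000.
\bibitem{SMDW23} F.~Su, W.~Mou, P.~Ding and M.~Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.
\bibitem{SSK12} M.~Sugiyama, T.~Suzuki and T.~Kanamori. \emph{Density Ratio Estimation in Machine Learning}. Cambridge University Press, 2012.
\bibitem{Tsy09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VW96} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZBHK24} Z.~Zeng, S.~Balakrishnan, Y.~Han and E.~Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

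\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Reduce the failure probability of the exact-label algorithm to $1/10$. Given a sample from $\cD_f$, give each repeated point the label of its first occurrence, and run the algorithm.

For the analysis, take a finite partition of $U$. Draw an independent uniform $\xi_c\in[-1,1]$ for each cell $c$. For $x\in c$, put $F(x)=1$ if $\xi_c\leq f(x)$, and $F(x)=-1$ otherwise. Then $\E F(x)=f(x)$. So $\E_{\pte}F$ has mean $\E_{\pte}f$ and variance at most $\sum_c\pte(c)^2$. If distinct training points lie in distinct cells, the exact labels $F(x_i)$ have the same conditional law as the labels that we supply.

Now refine the partition along a sequence that separates points. The probability that two distinct training points share a cell tends to zero, and $\sum_c\pte(c)^2\to\sum_x\pte(\{x\})^2\leq\eps^2$. For each fixed $F$, the output on exact labels is within $\eps$ of $\E_{\pte}F$ with probability $9/10$. By Chebyshev's inequality, our output is farther than $4\eps$ from $\E_{\pte}f$ with probability at most $1/10+1/9<1/3$.
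\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection*{Existence of a Weight: Proof of Lemma~\ref{lem:exists}}

\begin{proof}
We first show that, for $|f|\leq1$,
\begin{equation}\label{eq:small}
\E_{\ptr}f^2\leq\frac1{16n}\quad\Longrightarrow\quad\E_{\pte}f\leq\eps.
\end{equation}
We have $\chi^2(\cD_{\pm f}\,\|\,\cD_0)=\E_{\ptr}f^2$. Using $d_{TV}\leq\frac12\sqrt{\chi^2}$ and the triangle inequality,
\[
d_{TV}(\cD_f^n,\cD_{-f}^n)\leq\sqrt{e^{1/16}-1}<1/3.
\]
The test samples have the same law under $f$ and $-f$. If $\E_{\pte}f>\eps$, the tester would distinguish the two cases with advantage at least $1/3$. This proves~\eqref{eq:small}.

Write $\pte=r\,\ptr+\sigma$, where $\sigma$ is carried by a $\ptr$-null set $E$. Applying~\eqref{eq:small} to the indicator of $E\cup\{r>0\}$ shows that $\ptr(r>0)>1/(16n)$. The function $B\mapsto\E_{\ptr}\min(r/B,1)^2$ is continuous on $(0,\infty)$, with limits $\ptr(r>0)$ and $0$ at the two ends. Choose $B$ at which it equals $1/(16n)$, and set $w=\min(r,B)$. Then $\E_{\ptr}w^2=B^2/(16n)$.

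Apply~\eqref{eq:small} to the function that equals $1$ on $E$ and $w/B$ elsewhere. This gives
\[
\eps\geq\sigma(U)+\E_{\ptr}[rw]/B
=\sigma(U)+\E_{\ptr}(r-B)_++\E_{\ptr}[w^2]/B
=\|w\,\ptr-\pte\|_1+\frac{B}{16n}.
\]
Hence $\|w\,\ptr-\pte\|_1\leq\eps$ and $w\leq B\leq16\eps n$, and so $\E_{\ptr}w^2\leq16\eps^2n$.
\end{proof}

\subsection*{Reusing the Test Samples: Proof of Lemma~\ref{lem:freeze}}

\begin{proof}
Call a tuple in $U^n$ \emph{bad} if, for one of its $2^n$ labelings $S$, the fraction of batches with $A(S,T_j)=1$ differs from $\Pr_T[A(S,T)=1]$ by at least $1/4$. By Hoeffding's inequality, a fixed tuple is bad with probability at most $2^{n+1}e^{-M/8}\leq\gamma^2$. So with probability at least $1-\gamma$, the bad tuples have $\ptr^n$-measure at most $\gamma$. This event does not involve $f$.

On this event, fix $f$ with $|\E_{\pte}f|>\eps$. If the points of $S$ are not bad and $\bar A(S)$ is wrong, then $\Pr_T[A(S,T)\text{ is wrong}]>1/4$. By Markov's inequality, the latter has probability at most $4\gamma$ over $S\sim\cD_f^n$. Adding the measure of the bad tuples gives $5\gamma$.
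\end{proof}

\subsection*{Subsampling with Noisy Labels: Proof of Lemma~\ref{lem:subsample}}

For distributions $\mu_1,\dots,\mu_N$ on $\cZ$, write
\[
K[\mu_i]=K[\mu_1,\dots,\mu_N]=\E_{i_1,\dots,i_k}\int K\,d(\mu_{i_1}\otimes\dots\otimes\mu_{i_k}),
\]
where the indices are uniform and distinct. Because they are distinct, this expression is affine in each $\mu_i$ separately. Note that $\E K(S_t)=K[\delta_{x_i,t_i}]$. Below, $g$ and $g_i$ range over functions $U\to\{\pm1\}$. By continuity, suprema over them may be restricted to a countable set that is dense in $L_1(\ptr)$, so these suprema are measurable.

The first ingredient exchanges the roles of the sample and the population. On the left of the inequality, labels are optimized on the sample and are random on the population. On the right, they are optimized on the population and are random on the sample. The coupling is the mixture decomposition familiar from rejection sampling.

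\begin{lemma}[Exchange]\label{lem:exchange}
Let $x_i\sim\ptr$ and $z_i\sim\cD_0$, for $i\leq N$, be independent. Then
\[
\E\max_{y\in\{\pm1\}^N}K\Big[\tfrac13\delta_{x_i,y_i}+\tfrac23\cD_0\Big]
\leq
\E\sup_{g_1,\dots,g_N}K\Big[\tfrac13\cD_{g_i}+\tfrac23\delta_{z_i}\Big].
\]
\end{lemma}

\begin{proof}
We change the arguments from the left form to the right form one at a time. Consider argument $j$, and condition on the random variables $z_1,\dots,z_{j-1},x_{j+1},\dots,x_N$ that appear in the others. Let $\Phi(\mu)$ be the supremum of $K[\cdot]$ over $g_1,\dots,g_{j-1},y_{j+1},\dots,y_N$ when argument $j$ equals $\mu$. Then $\Phi$ is a supremum of bounded affine functions. It suffices to prove
\begin{equation}\label{eq:onestep}
\E_{x\sim\ptr}\max_{y=\pm1}\Phi\big(\tfrac13\delta_{x,y}+\tfrac23\cD_0\big)
\leq
\E_{z\sim\cD_0}\sup_g\Phi\big(\tfrac13\cD_g+\tfrac23\delta_z\big).
\end{equation}
Let $g(x)$ be the maximizing label on the left, with ties broken in favor of $+1$. Given $x$, set $z=(x,g(x))$ with probability $1/2$, and otherwise draw $z$ independently from $\cD_{-g}$. The law of $z$ is $\frac12(\cD_g+\cD_{-g})=\cD_0$. Moreover,
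\[
\E\big[\tfrac13\cD_g+\tfrac23\delta_z\;\big|\;x\big]
=\tfrac13\cD_g+\tfrac13\delta_{x,g(x)}+\tfrac13\cD_{-g}
=\tfrac13\delta_{x,g(x)}+\tfrac23\cD_0.
\]
By Jensen's inequality, the left side of~\eqref{eq:onestep} is at most $\E\,\Phi(\frac13\cD_g+\frac23\delta_z)$ for this particular $g$. This is at most the right side.
\end{proof}

The second ingredient says that a sample whose labels are \emph{not} optimized can be replaced by the population. It needs a union bound over at most $2^k$ labelings.

\begin{lemma}[Substitution]\label{lem:substitute}
Let $(\lambda_i,\nu_i)$, for $i\leq N$, be i.i.d.\ pairs of random distributions, with $\lambda_i$ on $U$, $\nu_i$ on $\cZ$, and $\E\nu_i=\cD_0$. The two members of a pair may be dependent. Then
\[
\E\sup_{\mu_1,\dots,\mu_N}\Big|K\big[\tfrac13\mu_i+\tfrac23\nu_i\big]-K\big[\tfrac13\mu_i+\tfrac23\cD_0\big]\Big|\leq\frac{k}{\sqrt N},
\]
where $\mu_i$ ranges over the distributions on $\cZ$ with first marginal $\lambda_i$.
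\end{lemma}

\begin{proof}
Expand the mixtures. Let $J\subseteq[k]$ be the set of positions of $K$ that use the component $\mu$; it contains each position independently with probability $1/3$. Let $I=(i_j)_{j\in J}$ be the indices in these positions. Given $J$ and $I$, the other indices are uniform and distinct in $[N]\setminus I$.

For $u\in U^J$ and $b\in\{\pm1\}^J$, fix the arguments of $K$ in the positions $J$ to be $(u_j,b_j)$. Integrate each other argument against its $\nu_i$, and average over the other indices. Call the result $Y_{J,I}(u,b)$. For fixed $(u,b)$, it is a U-statistic of order $k-|J|$ in the $N-|J|$ i.i.d.\ variables $(\nu_i)_{i\notin I}$, with values in $[0,1]$. Its mean $\bar Y_J(u,b)$ is obtained by replacing every $\nu_i$ with $\cD_0$. Thus the difference in the lemma equals
\[
\E_{J,I}\int\big(Y_{J,I}-\bar Y_J\big)\,d\bigotimes_{j\in J}\mu_{i_j}.
\]
For every choice of the $\mu_i$, its absolute value is at most
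\begin{equation}\label{eq:envelope}
\E_{J,I}\int\max_{b\in\{\pm1\}^J}\big|Y_{J,I}(u,b)-\bar Y_J(u,b)\big|\prod_{j\in J}\lambda_{i_j}(du_j).
\end{equation}
The measures $(\lambda_i)_{i\in I}$ are independent of $(\nu_i)_{i\notin I}$. So, to bound the expectation of~\eqref{eq:envelope}, we may hold $J$, $I$ and $u$ fixed. If $J=[k]$, the integrand is zero. Otherwise the maximum is over at most $2^{k-1}$ statistics, and
\[
\Big\lfloor\frac{N-|J|}{k-|J|}\Big\rfloor\geq\Big\lfloor\frac Nk\Big\rfloor\geq\frac N{2k}.
\]
Fact~\ref{fact:hoeffding} bounds the expected maximum by $\sqrt{k^2\ln2/N}\leq k/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subsample}]
We may assume $k\leq\sqrt N$, since otherwise the bound exceeds $1$. The function $t\mapsto K[\delta_{x_i,t_i}]$ is affine in each coordinate. So it is maximized at $t=y/3$ for some $y\in\{\pm1\}^N$, and $\delta_{x_i,y_i/3}=\frac13\delta_{x_i,y_i}+\frac23\delta_{x_i,0}$. Therefore
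\begin{align*}
\E\Delta_K
&=\E\max_yK\big[\tfrac13\delta_{x_i,y_i}+\tfrac23\delta_{x_i,0}\big]\\
&\leq\E\max_yK\big[\tfrac13\delta_{x_i,y_i}+\tfrac23\cD_0\big]+k/\sqrt N\\
&\leq\E\sup_{g_1,\dots,g_N}K\big[\tfrac13\cD_{g_i}+\tfrac23\delta_{z_i}\big]+k/\sqrt N\\
&\leq\sup_{g_1,\dots,g_N}K\big[\cD_{g_i/3}\big]+2k/\sqrt N.
\end{align*}
The first inequality is Lemma~\ref{lem:substitute} with $(\lambda_i,\nu_i)=(\delta_{x_i},\delta_{x_i,0})$. The second is Lemma~\ref{lem:exchange}. The third is Lemma~\ref{lem:substitute} with $(\lambda_i,\nu_i)=(\ptr,\delta_{z_i})$, together with the identity $\frac13\cD_g+\frac23\cD_0=\cD_{g/3}$.

Finally, draw the indices in $K[\cD_{g_i/3}]$ with replacement. This changes the value by at most the probability of a repeated index, which is at most $k^2/(2N)\leq k/\sqrt N$. The new value is exactly $\E_{S\sim\cD_f^k}K(S)$ for $f=\frac1{3N}\sum_ig_i$.
\end{proof}

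\section{Proofs from Section~\ref{sec:tight}}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $a=100L\eps\leq1/2$. Divide $[0,1)$ into $D$ equal intervals, and each interval into two equal \emph{cells}. For $\theta\in\{\pm1\}^D$, let the density $p_\theta$ equal $1+a\theta_j$ on the first cell of interval $j$, and $1-a\theta_j$ on the second. Let $\kappa(x,x')$ equal $2D$ if $x$ and $x'$ share a cell, and $0$ otherwise. For a density $p\leq3/2$ that is constant on cells,
\begin{equation}\label{eq:kernel}
\E_{x'\sim p}\,\kappa(x,x')=p(x),\qquad\E_{x'\sim p}\,\kappa(x,x')^2\leq3D.
\end{equation}
Let $c>0$ be a small absolute constant. We use two families.

\emph{First family.} Take $\ptr$ uniform, $\pte=p_\theta$ and $D=\lfloor c\eps^2nm\rfloor$. Denote the test points by $\widetilde x_j$. By~\eqref{eq:kernel},
\[
Z=\frac1{nm}\sum_{i,j}y_i\,\kappa(x_i,\widetilde x_j)
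\]
has mean $\int fp_\theta=\E_{\pte}f$. Each summand has second moment $O(D)$. Two summands that share one sample have covariance $O(1)$, and two that share none are independent. So $Z$ has variance $O(1/n+1/m+D/(nm))$.

\emph{Second family.} Take $\ptr=p_\theta$, $\pte$ uniform and $D=\lfloor c\eps^2n^2\rfloor$. Since $p_\theta(2-p_\theta)=1-a^2$, the statistic
\[
Z=\frac1{(1-a^2)\,n(n-1)}\sum_{i\neq j}y_i\big(2-\kappa(x_i,x_j)\big)
\]
has mean $\int f=\E_{\pte}f$. The same count gives variance $O(1/n+D/n^2)$.

Choose $c$ small and then $C$ large. Then $D\geq1$ and both variances are at most $\eps^2/3$, so both statistics are $(n,m,\eps)$-estimators. Translate the second family to $[1,2)$ and take the union. One sample reveals which family is in use, so the union also has an $(n,m,\eps)$-estimator.

\emph{Lower bound.} In either family, let $w_\theta$ denote the ratio. If $\theta_j\neq\theta'_j$, then $|w_\theta-w_{\theta'}|\geq2a$ on interval $j$. The training density is at least $1/2$, so a successful $\hw$ has $\int|\hw-w_\theta|\leq2L\eps$ on its support. Let $\widehat\theta$ minimize $\int|\hw-w_{\widehat\theta}|$. On success, $\widehat\theta$ is wrong in at most a fraction $4L\eps/(2a)=1/50$ of the coordinates. Its expected fraction of errors is therefore at most $1/50+1/3<0.36$.

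Only the samples from $p_\theta$ carry information about $\theta$; suppose there are $\ell$ of them. For neighboring $\theta,\theta'$ we have $D_{KL}(p_\theta\|p_{\theta'})\leq\chi^2(p_\theta\|p_{\theta'})\leq8a^2/D$. By Pinsker's inequality, the laws of the data are within total variation $2a\sqrt{\ell/D}$. Fact~\ref{fact:assouad} forces this to be at least $0.28$, so $\ell=\Omega(D/a^2)$. This is $\Omega(nm/L^2)$ test samples in the first family, and $\Omega(n^2/L^2)$ training samples in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blackbox}]
Divide $[0,1)$ into $2D$ equal cells, where $D\to\infty$ with all other parameters fixed. Let $b$ equal $+1$ on half of the cells and $-1$ on the rest. Let $\cC$ consist of the single pair with $\ptr$ uniform and $\pte=(1+b)\ptr$. For a labeled sample, put
\[
\bar y=\frac1n\sum_iy_i,\qquad\beta_\pm=\frac1n\sum_{i:\,y_i=\pm1}b(x_i).
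\]
Call the sample \emph{active} if its points lie in distinct cells and $\min(\beta_+,\beta_-)\leq-\eps/4$. The estimator $A_b$ outputs $\bar y+\beta_+-\beta_-$ on active samples, and $\bar y$ on all others.

This is an $(n,1,\eps)$-estimator. Indeed, $\bar y+\beta_+-\beta_-$ has mean $\E_{\pte}f$, the sum $\beta_++\beta_-$ has mean zero, and both have variance $O(1/n)$. With probability at least $2/3$, both are within $\eps/4$ of their means and the cells are distinct. If such a sample is not active, then $\beta_\pm\in[-\eps/4,\eps/2]$. So omitting $\beta_+-\beta_-$ costs at most $3\eps/4$.

Now choose $b$ uniformly at random. Run the procedure and evaluate its output at a fresh $x\sim\ptr$, using at most $q$ oracle calls in total. Since the ratio takes the values $0$ and $2$, comparing $\hw(x)$ with $1$ recovers $b(x)$ with probability at least $0.9^2=0.81$.

Consider a second run, with the same samples and coins, in which the oracle always returns $\bar y$. In this run, the queries and the output are determined by the samples, $x$ and the coins. Given these, $b=1$ on the cells that contain test samples. On any bounded number of other cells, the values of $b$ are within total variation $o(1)$ of independent uniform signs. So the second run recovers $b(x)$ with probability at most $1/2+o(1)$. Cells with $b=1$ only increase $\beta_\pm$, so by Hoeffding's inequality each query is active with probability at most $2e^{-\eps^2n/32}+o(1)$. The two runs agree if no query of the second run is active. Hence $0.81\leq1/2+2qe^{-\eps^2n/32}+o(1)$, which proves the claim.
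\end{proof}

\section{Proofs from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
A \emph{null run} executes the tester on fresh unlabeled samples and answers every query with $0$. We stop it after $R$ steps or $s\leq R$ queries, and pad it with zero functions so that it has exactly $s$ queries. Let $\Pi$ be the law of a uniformly chosen query from a null run. We can sample from $\Pi$ efficiently.

\paragraph{The queries approximately span the ratio.}
Let $\E_{\pte}f>\eps$, and consider an oracle that answers $0$ whenever this is valid. If all queries of the null run satisfy $|\E_{\ptr}[\phi f]|\leq\tau$, then the runs on $f$ and on $-f$ coincide, and one of them is wrong. This has probability at most $2/3$. Therefore
\[
\E_{\phi\sim\Pi}\big(\E_{\ptr}[\phi f]\big)^2\geq\frac{\tau^2}{3s}.
\]
Put $\Lambda=\sqrt{3s}/\tau$, and consider the convex set
\[
\cG=\big\{\E_{\phi\sim\Pi}[c(\phi)\phi]\;:\;\E_\Pi c^2\leq\Lambda^2\big\}.
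\]
Since $\E_{\pte}f\leq1$, every $|f|\leq1$ satisfies
\[
\E_{\ptr}[wf]\leq\eps+\Lambda\Big(\E_{\phi\sim\Pi}\big(\E_{\ptr}[\phi f]\big)^2\Big)^{1/2}=\eps+\sup_{g\in\cG}\E_{\ptr}[gf].
\]
By Hahn--Banach separation, the distance from $w$ to $\cG$ in $L_1(\ptr)$ is at most $\eps$. Fix $g=\E_\Pi[c(\phi)\phi]\in\cG$ within distance $2\eps$ of $w$.

Draw $r=\lceil\Lambda^2/\eps^2\rceil$ independent features $\phi_j\sim\Pi$, and let $g_r=\frac1r\sum_jc(\phi_j)\phi_j$. At each point, $g_r$ has mean $g$ and variance at most $\Lambda^2/r\leq\eps^2$. Also, $\frac1r\sum_j|c(\phi_j)|$ has mean at most $\Lambda$. By Markov's inequality, with probability at least $0.95$,
\[
\E_{\ptr}|g_r-w|\leq42\eps
\qquad\text{and}\qquad
g_r\in\cG_r:=\Big\{\sum_j\alpha_j\phi_j:\sum_j|\alpha_j|\leq40\Lambda\Big\}.
\]
The algorithm knows $\cG_r$, and does not need to know $c$.

\paragraph{Fitting the coefficients.}
Let $[u]$ denote $u$ clipped to $[0,B]$. The function
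\[
\psi(u)=\max_{0\leq v\leq B}\big(uv-v^2/2\big)=u[u]-[u]^2/2
\]
is convex and $B$-Lipschitz, with derivative $[u]$. For $v\in[0,B]$,
\[
\psi(u)-uv+\tfrac12v^2=\tfrac12([u]-v)^2+([u]-v)(u-[u]).
\]
The last term is nonnegative. The left side vanishes at $u=v$ and is $B$-Lipschitz in $u$. Hence the loss $\mathcal{L}(h)=\E_{\ptr}\psi(h)-\E_{\pte}h$ satisfies
\begin{equation}\label{eq:loss}
\tfrac12\,\E_{\ptr}([h]-w)^2\leq\mathcal{L}(h)-\mathcal{L}(w)\leq B\,\E_{\ptr}|h-w|.
\end{equation}
Form the empirical version of $\mathcal{L}$ from $\ell$ fresh samples of each distribution. By symmetrization, Lipschitz contraction and the maximal inequality for $2r$ bounded functions, its expected uniform deviation on $\cG_r$ is $O(B\Lambda\sqrt{\log(2r)/\ell})$. For a suitable $\ell=O(\lceil\Lambda^2\eps^{-2}\rceil\log(2r))$, the deviation is at most $B\eps$ with probability $0.95$.

The empirical loss is convex and Lipschitz in $\alpha$. So we can minimize it over $\cG_r$ to within $B\eps$ in polynomial time, obtaining $\widehat g$. Comparing with $g_r$ and using the upper bound in~\eqref{eq:loss} gives $\mathcal{L}(\widehat g)-\mathcal{L}(w)\leq45B\eps$. The lower bound in~\eqref{eq:loss} then shows that $\hw=[\widehat g]$ satisfies $\E_{\ptr}(\hw-w)^2\leq90B\eps$.
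\end{proof}

\end{document}
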